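# A LUSIN-TYPE THEOREM FOR THE RISK-SENSITIVE OPTIMALITY EQUATION WITH GENERAL STATE SPACE

Claude

*Autonomous unpublished manuscript*

We study the risk-averse average cost criterion for semicontinuous Markov control processes on a Borel space, with nonnegative and possibly unbounded costs. A pointwise bound on the relative discounted values is known to give an optimality inequality. We show that it gives the optimality *equation* outside a set of arbitrarily small measure, provided that the action sets are finite or that certain small sets cannot be avoided. On the exceptional set the inequality holds with arbitrarily small slack, and the minimizing actions form an optimal stationary policy. For nonatomic transition laws that are continuous in total variation on compact action sets, the bound is replaced by a necessary and sufficient condition. Examples show that the exceptional set cannot always be made null, and that without the proviso every solution of the inequality may be strict at all states but one.

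## 1. Introduction and the model

We consider a Markov control process with a nonnegative cost $c$, a transition law $q$ and an arbitrary risk factor $\gamma>0$. Jaśkiewicz [14, Theorem 1] assumed one of two compactness–continuity conditions, (S) or (W), and a pointwise bound (B) on the relative discounted values. She obtained a constant $l$ and a finite function $h\ge0$ such that

$$h(x)+l\ \ge\ \min_{a\in A(x)}\Big[\gamma c(x,a)+\log\int_X e^{h(y)}q(dy|x,a)\Big] \tag{1}$$

for all $x$, and the minimizers form an optimal stationary policy. She asked whether (B) also gives the *optimality equation*, that is, equality in (1), and conjectured that it does not. Our aim is to determine how much of the equation does follow.

Fix a probability measure $\nu$ on the state space and $\varepsilon>0$. Theorem 1 gives a nonnegative solution of (1), with the optimal constant, for which equality holds on a compact set of $\nu$-measure greater than $1-\varepsilon$. Elsewhere the two sides differ by at most $\varepsilon$. The theorem uses weakened forms of (B), (S) and (W). The equality also needs a Condition (E), which does not involve the costs. It holds for all models with finite action sets, for irreducible models with infinitely many states, and for models whose transition laws have noncompact supports. Without (E), the equation may fail at all states but one for every solution of (1). This confirms the conjecture in a strong form.

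Theorem 2 concerns compact action sets and nonatomic transition laws that are continuous in the action in total variation. There (B) is replaced by necessary and sufficient conditions.

The inequality (1) goes back to Hernández-Hernández and Marcus [13] for denumerable models; its risk-neutral counterpart on Borel spaces is treated in [12, 17]. Cavazos-Cadena and Salem-Silva [8] obtained it on Borel spaces from a compactness condition on the cost. The equation has been solved under mixing, minorization or Lyapunov assumptions [3, 9, 10, 11]; see the survey [2]. Cavazos-Cadena showed that strict inequality can occur, both in the risk-neutral case [5] and in the risk-sensitive one [6, 7]. We know of no earlier result on general state spaces that derives the equation on a large set from (B). The form of our statement is borrowed from Lusin-type theorems in analysis, such as [1].

We describe the model below and collect preliminaries in Section 2. Section 3 treats a discounted problem and an obstacle problem. The main results are proved in Section 4, and their assumptions are discussed in Section 5. Measurability questions are left to the Appendix.

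The model consists of the following objects.

(i) The state space $X$ and the action space $A$ are nonempty Borel subsets of Polish spaces.

(ii) The Borel set $K\subset X\times A$ has sections $A(x)$, the sets of available actions. The set $F$ of Borel maps $f$ with $f(x)\in A(x)$ for all $x$ is nonempty.

(iii) The transition law $q$ is a stochastic kernel on $X$ given $K$.

(iv) The cost $c:K\to[0,+\infty]$ is Borel measurable.

Let $\Pi$ be the class of randomized history-dependent policies. Elements of $F$ are identified with stationary policies. A policy $\pi$ and an initial state $x$ determine the law $\mathbf P_x^\pi$ of the process $\{(x_k,a_k)\}$, with expectation $E^\pi_x$. Put $S_n=\gamma\sum_{k<n}c(x_k,a_k)$ and

$$J_n(x,\pi)=\log E_x^\pi e^{S_n},\qquad J(x,\pi)=\limsup_{n\to\infty}\frac{J_n(x,\pi)}{\gamma n},\qquad J^*(x)=\inf_{\pi\in\Pi}J(x,\pi).$$

Our standing assumption is

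$$J^*(x)<+\infty\quad\text{for every }x\in X. \tag{G}$$

## 2. Preliminaries

We always assume one of the following two conditions.

**CONDITION (S\*).** For every $x\in X$:

(i) the set $\{a\in A(x):c(x,a)\le r\}$ is compact for every real $r$;

(ii) the function $q(B|x,\cdot)$ is continuous on $A(x)$ for every Borel set $B$.

**CONDITION (W\*).**

(i) The cost $c$ is lower semicontinuous on $K$. If $(x_n,a_n)\in K$, $x_n\to x\in X$ and $\sup_nc(x_n,a_n)<\infty$, then $\{a_n\}$ has a limit point in $A(x)$.

(ii) The law $q$ is weakly continuous on $K$.

These follow from (S) and (W) of [14], respectively, and allow noncompact action sets. Condition (W\*) is taken from [12].

Let $\mathcal L$ be the class of functions $v:X\to(-\infty,+\infty]$ that are bounded below and are Borel measurable under (S\*), or lower semicontinuous under (W\*). For a Borel function $v$ write

$$T_av(x)=\gamma c(x,a)+\log\int_Xe^{v(y)}q(dy|x,a),\qquad Tv(x)=\inf_{a\in A(x)}T_av(x).$$

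The operator $T$ is monotone, and $T(v+C)=Tv+C$ for constants $C$. We call $f\in F$ a *selector for* $v$ if $T_{f(x)}v(x)=Tv(x)$ for all $x$. The next lemma is standard. Its proof, given in the Appendix, does not use (G).

**LEMMA 1.** (a) *If $v\in\mathcal L$, then $Tv\in\mathcal L$ and $v$ has a selector.*

(b) *If $v_n\in\mathcal L$ and $v_n\uparrow v$, then $v\in\mathcal L$ and $Tv_n\uparrow Tv$.*

When $x$ and $\pi$ are fixed, we abbreviate

$$J_t=J_t(x,\pi),\qquad J_t[v]=\log E_x^\pi e^{S_t+v(x_t)}.$$

Conditioning on $(x_0,a_0,\dots,x_t,a_t)$ gives

$$J_t[Tv]\le J_{t+1}[v],\qquad v\in\mathcal L, \tag{2}$$

with equality when $\pi$ is a selector for $v$. Hence, if $0\le h\in\mathcal L$, $Th\le h+\lambda$ and $f$ is a selector for $h$, then

$$J_n(x,f)\le h(x)+n\lambda. \tag{3}$$

## 3. Two auxiliary problems

For $\beta\in(0,1)$ let $v_0=0$ and $v_{k+1}=T(\beta v_k)$. By Lemma 1, these functions increase to the least nonnegative solution $V_\beta\in\mathcal L$ of

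$$V_\beta=T(\beta V_\beta).$$

Under (S) or (W), this is the value of the discounted minimax problem in [14]. Indeed, by [14, Lemma 2], that value solves the same equation and is the limit of the solutions for truncated costs, each of which is at most $V_\beta$. Put

$$m_\beta=\inf_{x\in X}V_\beta(x),\qquad l_\beta=(1-\beta)m_\beta,\qquad h_\beta=V_\beta-m_\beta.$$

These quantities are finite by part (a) below, and so

$$h_\beta+l_\beta=T(\beta h_\beta)\le Th_\beta. \tag{4}$$

**PROPOSITION 1.** (a) *For all $x$, $\pi$ and $t\ge0$,*

$$J_t[V_\beta]\le\sigma_t:=(1-\beta)\sum_{j\ge1}\beta^{j-1}J_{t+j}.$$

*In particular, $V_\beta$ is finite.*

(b) *The numbers $l_\beta$ are nondecreasing in $\beta$, so that $\hat l:=\lim_{\beta\uparrow1}l_\beta$ exists.*

(c) *If*

$$\lim_{n\to\infty}\frac1n\log\big(1+J_n(x,\pi)\big)=0, \tag{5}$$

*then $\liminf_nJ_n(x,\pi)/n\ge\hat l$. In particular, $0\le\hat l\le\gamma J^*(x)$ for all $x$.*

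PROOF. (a) Since $J_t$ is nondecreasing in $t$, we have $J_t[v_0]\le\sigma_t$. By (2) and Hölder's inequality,

$$J_t[v_{k+1}]\le J_{t+1}[\beta v_k]\le(1-\beta)J_{t+1}+\beta J_{t+1}[v_k].$$

As $\sigma_t=(1-\beta)J_{t+1}+\beta\sigma_{t+1}$, induction gives $J_t[v_k]\le\sigma_t$ for all $k$ and $t$. Let $k\to\infty$. For finiteness, take $t=0$ and use (G) to choose $\pi$ with $J_n=O(n)$.

(b) Let $\alpha<\beta$, $C=l_\alpha/(1-\beta)$ and $w=h_\alpha+C$. By (4),

$$T(\beta w)\ge T(\alpha h_\alpha)+\beta C=w.$$

Also $w\le V_\beta+C$, because $h_\alpha\le V_\alpha\le V_\beta$. Iteration gives $w\le V_\beta+\beta^kC$ for every $k$. Thus $w\le V_\beta$, so $C\le m_\beta$ and $l_\alpha\le l_\beta$.

(c) By (a),

$$m_\beta\le\sigma_t-J_t=\sum_{i\ge t}\beta^{i-t}(J_{i+1}-J_i).$$

Fix $\theta\in(0,1)$, sum over $0\le t\le\theta n$ and multiply by $1-\beta$. The coefficient of $J_{i+1}-J_i$ is at most $1$, and for $i\ge n$ it is at most $\beta^{(1-\theta)i}$. Therefore

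$$\theta n\,l_\beta\le J_n+\sum_{i\ge n}\beta^{(1-\theta)i}J_{i+1}.$$

By (5), the last sum tends to zero. Divide by $n$, let $n\to\infty$, and then let $\theta,\beta\uparrow1$. The final assertion follows because (5) holds whenever $J(x,\pi)<\infty$. □

The second auxiliary problem is to find the least solution of the optimality inequality above a given obstacle. This is the reduced function of potential theory and optimal stopping.

**LEMMA 2.** *Let $\psi\in\mathcal L$ and $\lambda\ge0$. There is a least $u\in\mathcal L$ with $u\ge\psi$ and $Tu\le u+\lambda$. It is denoted by $\mathcal R_\lambda\psi$ and satisfies*

$$u=\max\{\psi,Tu-\lambda\}. \tag{6}$$

*If $u$ is finite, then*

$$0\le u+\lambda-Tu\le(\psi+\lambda-T\psi)^+. \tag{7}$$

PROOF. Put $u_0=\psi$ and $u_{k+1}=\max\{\psi,Tu_k-\lambda\}$. This sequence increases, and by Lemma 1 its limit satisfies (6). By induction, any $v\ge\psi$ with $Tv\le v+\lambda$ dominates every $u_k$. Finally, (6) gives $u+\lambda-Tu=(\psi+\lambda-Tu)^+$, and $Tu\ge T\psi$. □

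Write $g_\lambda=\mathcal R_\lambda0$. By minimality, for every constant $C$,

$$\psi\le g_\lambda+C\quad\Longrightarrow\quad\mathcal R_\lambda\psi\le g_\lambda+C. \tag{8}$$

**LEMMA 3.** (a) *For $\lambda\ge0$ and $\beta\in(0,1)$, $h_\beta\le g_\lambda+\lambda/(1-\beta)$.*

(b) *For every $x$, $g_{\hat l}(x)\le\liminf_{\beta\uparrow1}h_\beta(x)$.*

(c) *If $\lambda>\gamma J^*(x)$, then $g_\lambda(x)<\infty$.*

PROOF. (a) We have $T(\beta g_\lambda)\le Tg_\lambda\le g_\lambda+\lambda$. By induction, $v_k\le g_\lambda+\lambda/(1-\beta)$ for all $k$. The same bound follows for $V_\beta$, and $h_\beta\le V_\beta$.

(b) Fix $x$ and choose $\beta_k\uparrow1$ along which $h_{\beta_k}(x)$ tends to the lower limit. Let $w_n$ be the function $\inf_{k\ge n}\beta_kh_{\beta_k}$ under (S\*), and its lower semicontinuous envelope under (W\*). For $k\ge n$, (4) gives $Tw_n\le h_{\beta_k}+\hat l$, and hence

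$$\beta_n(Tw_n-\hat l)\le\beta_kh_{\beta_k}.$$

The left side belongs to $\mathcal L$, so it is at most $w_n$. By Lemma 1(b), the increasing limit $w\ge0$ of the $w_n$ satisfies $Tw\le w+\hat l$. Thus $g_{\hat l}(x)\le w(x)\le\lim_kh_{\beta_k}(x)$.

(c) We use a controlled version of the potential series of a nonnegative kernel (see [16]). Let $w_0=0$ and $e^{w_{k+1}}=1+e^{Tw_k-\lambda}$. The increasing limit $w\ge0$ satisfies $Tw\le w+\lambda$. Choose $\pi$ with $\gamma J(x,\pi)<\lambda$. By (2),

$$e^{J_t[w_{k+1}]}\le e^{J_t}+e^{J_{t+1}[w_k]-\lambda}.$$

Hence $e^{g_\lambda(x)}\le e^{w(x)}\le\sum_{t\ge0}e^{J_t-t\lambda}<\infty$. □

## 4. A solution to the optimality equation outside a small set

Condition (B) of [14] states that $\sup_{\beta\in(0,1)}h_\beta(x)<\infty$ for every $x$. We need this along one sequence only.

**CONDITION (B\*).** There is a sequence $\beta_n\uparrow1$ such that $\sup_nh_{\beta_n}(x)<\infty$ for every $x$.

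The next condition refers to a probability measure $\nu$ on $X$. It is automatic when all action sets are finite. Other sufficient conditions are given in Lemma 5.

**CONDITION (E).** For every $\delta>0$ there is a Borel set $G$ with $\nu(G)<\delta$ such that

$$\mathbf P_x^f(x_n\in G\text{ for some }n\ge0)>0$$

for every $f\in F$ and every $x$ for which $A(x)$ is infinite.

**THEOREM 1.** *Assume* (B\*) *and either* (W\*) *or* (S\*). *Let $\nu$ be a probability measure satisfying* (E), *and let $\varepsilon\in(0,1)$. Then there are a finite nonnegative $h\in\mathcal L$ and a compact set $D$ with $\nu(D)>1-\varepsilon$ such that the following hold.*

(a) *For every $x\in D$,*

$$h(x)+\hat l=\min_{a\in A(x)}\Big[\gamma c(x,a)+\log\int_Xe^{h(y)}q(dy|x,a)\Big].$$

(b) *On the whole of $X$, $\ 0\le h+\hat l-Th\le\varepsilon$.*

(c) *Selectors for $h$ exist, and every selector $\hat f$ satisfies*

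$$\lim_{n\to\infty}\frac{J_n(x,\hat f)}{\gamma n}=\frac{\hat l}{\gamma}=J^*(x),\qquad x\in X.$$

*Moreover, $J(x,\hat f)\le\liminf_nJ_n(x,\pi)/(\gamma n)$ whenever* (5) *holds.*

*Without* (E), *there is still a finite nonnegative $h\in\mathcal L$ satisfying* (b) *and* (c).

REMARK 1. (a) The last assertion contains Theorem 1 of [14]. The main addition is (a). Part (b) ensures that equality on $D$ is not paid for by a large error elsewhere. The function $h$ and the policy $\hat f$ may depend on $\nu$ and $\varepsilon$.

(b) If the action sets are finite, one can take $\nu$ uniform on any finite set $X_0$ and $\varepsilon<1/|X_0|$. The equation then holds throughout $X_0$.

(c) The closest precedents for (a) are first-passage constructions for irreducible denumerable models with norm-like costs or a Doeblin condition [4, 6, 7]. They give equality away from a reference state, but the slack at that state need not be small. Theorem 1 needs no reference state and, for finite action sets, no communication between states. Egorov's theorem, which we use below, was applied by Yu [18] to obtain the risk-neutral inequality.

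(d) In [8], the upper and lower limit criteria are shown to have the same value on a subset of $X$, under conditions on $c$. Part (c) covers all states with no further condition on $c$, but restricts the competing policies by (5). This restriction is void for bounded costs. In general it is sharp, by Example 3.

PROOF OF THEOREM 1. By Lemma 3(b), the function $g:=g_{\hat l}$ is finite. Part (c) follows from (b), Lemma 1, (3) and Proposition 1(c). For the last assertion, take $h=\mathcal R_{\hat l}h_\beta$ with $l_\beta\ge\hat l-\varepsilon$. It is finite by Lemma 3(a) and (8), and it satisfies (b) by (4) and (7). It remains to obtain (a) and (b) together.

*Step 1: a convergent sequence of approximate subsolutions.* Let $\bar h=\limsup_nh_{\beta_n}$, which is finite by (B\*). For each $N$, choose $M_N\ge N$ so large that

$$\phi_N=\max_{N\le n\le M_N}h_{\beta_n}$$

is within $1/N$ of $\sup_{n\ge N}h_{\beta_n}$ outside a set of $\nu$-measure at most $2^{-N}$. By the Borel–Cantelli lemma, $\phi_N\to\bar h$ $\nu$-almost everywhere. Each $\phi_N$ is nonnegative and belongs to $\mathcal L$. By Lemma 3(a), $\phi_N-g$ is bounded above.

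Take $G$ from (E) with $\nu(G)<\varepsilon/2$. By the theorems of Egorov and Lusin, there is a compact set $H\subset X\setminus G$ with $\nu(H)>1-\varepsilon$ such that $\bar h|_H$ is continuous and $\phi_N\to\bar h$ uniformly on $H$. Thus

$$\delta_N:=\max\Big\{\sup_H|\phi_N-\bar h|,\ \hat l-l_{\beta_N}\Big\}\longrightarrow0.$$

By (4), Proposition 1(b) and the monotonicity of $T$,

$$T\phi_N\ge\phi_N+\hat l-\delta_N\quad\text{on }X. \tag{9}$$

*Step 2: the obstacle.* Put $\eta=\varepsilon/3$, and consider only $N$ with $\delta_N\le\eta$. Define

$$\psi_N=\begin{cases}\bar h&\text{on }H,\\ \phi_N+\eta&\text{on }H^c,\end{cases}\qquad u_N=\mathcal R_{\hat l}\,\psi_N.$$

Here $\psi_N\in\mathcal L$, because it is the minimum of $\phi_N+\eta$ and the lower semicontinuous function equal to $\bar h$ on $H$ and to $+\infty$ elsewhere. We have $\psi_N\ge0$ and

$$\phi_N-\delta_N\le\psi_N\le\phi_N+\eta.$$

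By (8), $u_N$ is finite and nonnegative. By (7) and (9),

$$0\le u_N+\hat l-Tu_N\le\eta+2\delta_N\le\varepsilon.$$

So every $u_N$ satisfies (b). We claim that

$$\text{for each }x\in H,\qquad u_N(x)+\hat l=Tu_N(x)\ \text{ for all large }N. \tag{10}$$

Given (10), the $\nu$-measure of the Borel set $\{x\in H:u_N(x)+\hat l=Tu_N(x)\}$ tends to $\nu(H)$. For large $N$ it therefore contains a compact set $D$ with $\nu(D)>1-\varepsilon$, and we take $h=u_N$.

To prove (10), we use the following bound, which holds because $\phi_N\ge0$:

$$e^{u_N}\ge e^{\psi_N}\ge e^{\phi_N-\delta_N}+(e^\eta-1)1_{H^c}. \tag{11}$$

*Step 3: states with finitely many actions.* Let $x\in H$ and $a\in A(x)$. From (9), (11) and $c\ge0$,

$$e^{T_a\psi_N(x)}\ge e^{\bar h(x)+\hat l-3\delta_N}+(e^\eta-1)\,q(H^c|x,a).$$

If $q(H^c|x,a)>0$, the right side exceeds $e^{\bar h(x)+\hat l}$ for large $N$. If $q(H^c|x,a)=0$, the left side does not depend on $N$, so it is at least $e^{\bar h(x)+\hat l}$.

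When $A(x)$ is finite, it follows that $T\psi_N(x)\ge\psi_N(x)+\hat l$ for large $N$. Now (7) gives (10) at $x$.

*Step 4: a measure of forced exit from $H$.* Put

$$L=\hat l+\eta+\max_H\bar h+\log2.$$

Let $\tilde c=0$ where $\gamma c\le L$, and $\tilde c=+\infty$ elsewhere. The model with cost $\tilde c$ satisfies the same condition, (S\*) or (W\*), as the original one. Hence Lemma 1 applies to its operator $\tilde T$. Define

$$r_0=\eta1_{H^c},\qquad r_{k+1}=\max\{r_0,\min\{\eta,\tilde Tr_k\}\}.$$

These functions belong to $\mathcal L$, take values in $[0,\eta]$, and increase to a function $r$ with $r=\max\{r_0,\min\{\eta,\tilde Tr\}\}$.

The set $Z=\{r=0\}$ lies in $H$, and $\tilde Tr=0$ on $Z$. Let $f\in F$ be a selector for $r$ in the modified model. Then $q(Z|y,f(y))=1$ for every $y\in Z$. So the process started in $Z$ and governed by $f$ almost surely never visits $G$. By (E), every state in $Z$ has a finite action set. Consequently,

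$$x\in H\text{ and }A(x)\text{ infinite}\quad\Longrightarrow\quad r_k(x)>0\text{ for some }k. \tag{12}$$

*Step 5: states with infinitely many actions.* We show by induction on $k$ that

$$e^{u_N}\ge e^{\phi_N-(k+1)\delta_N}+e^{-k\hat l}(e^{r_k}-1)\quad\text{on }X. \tag{13}$$

For $k=0$ this is (11). On $H^c$ it follows from (11) for every $k$, since $r_k=\eta$ there and $\hat l\ge0$.

Assume (13) for $k$. Let $y\in H$, and let $a$ attain the minimum in $Tu_N(y)$, so that $u_N(y)\ge T_au_N(y)-\hat l$. If $\gamma c(y,a)>L$, then

$$e^{u_N(y)}\ge e^{L-\hat l}\ge e^{\phi_N(y)}+e^\eta,$$

which implies (13) for $k+1$ at $y$. If $\gamma c(y,a)\le L$, then

$$\int_X e^{r_k(z)}q(dz|y,a)\ge e^{\tilde Tr_k(y)}\ge e^{r_{k+1}(y)}.$$

Integrating (13) and using (9), we get

$$\begin{aligned}e^{u_N(y)}&\ge e^{T_a\phi_N(y)-\hat l-(k+1)\delta_N}+e^{-(k+1)\hat l}\Big(\int_X e^{r_k(z)}q(dz|y,a)-1\Big)\\&\ge e^{\phi_N(y)-(k+2)\delta_N}+e^{-(k+1)\hat l}\big(e^{r_{k+1}(y)}-1\big).\end{aligned}$$

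This proves (13).

Now let $x\in H$ have infinitely many actions, and take $k$ from (12). Neither $k$ nor $r_k$ depends on $N$, so (13) gives $\liminf_Nu_N(x)>\bar h(x)$. Thus $u_N(x)>\psi_N(x)$ for large $N$, and (6) gives (10) at $x$. □

For the following class of models we can dispense with (B\*).

**CONDITION (N).** For every $x$, the set $A(x)$ is compact and $c(x,\cdot)$ is lower semicontinuous. The measures $q(\cdot|x,a)$ are nonatomic and depend continuously on $a$ in total variation.

By Scheffé's lemma, the requirement on $q$ holds for Lebesgue densities that are continuous in $a$. Condition (N) implies (S\*), and under (N) we take $\mathcal L$ to be the Borel class.

**LEMMA 4.** *Assume* (N). *Let $\nu$ be a probability measure, $v\ge0$ a bounded Borel function, $\kappa$ a stochastic kernel on $X$ with nonatomic values, and $p\in(0,1)$. Then there is a Borel set $G$ with $\nu(G)<2p$ such that, for all $x\notin G$ and $a\in A(x)$,*

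$$\int_Ge^{v(y)}q(dy|x,a)\ge\frac p2\int_Xe^{v(y)}q(dy|x,a),\qquad\kappa(G|x)\ge\frac p2. \tag{14}$$

PROOF. Take a refining sequence $\mathcal P_k$ of finite Borel partitions that separates the points of $X$. Form a random set $U_k$ by including each cell of $\mathcal P_k$ independently with probability $p$.

For a finite nonatomic measure $\mu$, the variable $\mu(U_k)$ has mean $p\mu(X)$ and variance at most $\sum_{B\in\mathcal P_k}\mu(B)^2$. This sum decreases to the $\mu\otimes\mu$-measure of the diagonal, which is zero. Using a finite net, we deduce that

$$\sup_{\mu\in M}|\mu(U_k)-p\mu(X)|\to0\quad\text{in probability}$$

for every family $M$ of such measures that is compact in total variation.

For fixed $x$, the measures $e^{v(y)}q(dy|x,a)$, $a\in A(x)$, together with $\kappa(\cdot|x)$, form such a family, and each has mass at least one. Let $B_k$ be the set of $x$ at which (14), with $U_k$ in place of $G$, fails for some $a$. Then $\Pr(x\in B_k)\to0$ for every $x$.

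The set $B_k$ has finitely many possible values. Each is Borel by Lemma A in the Appendix, because the actions violating (14) form an open subset of the compact set $A(x)$. By dominated convergence, the expectation of $\nu(U_k\cup B_k)$ is at most $p+o(1)$. Take for $G$ a realization of $U_k\cup B_k$ of measure less than $2p$. □

**THEOREM 2.** *Assume* (N).

(a) *The conclusions* (a)–(c) *of Theorem 1 hold for all $\nu$ and $\varepsilon$ if and only if* (1) *has a finite nonnegative Borel solution with $l=\hat l$.*

(b) *We have $\gamma J^*\equiv\hat l$ if and only if, for all $\nu$ and $\varepsilon$, there is a finite Borel function $h\ge0$ with*

$$|h+\hat l-Th|\le\varepsilon\ \text{ on }X,\qquad\nu\{h+\hat l\ne Th\}<\varepsilon.$$

*Every selector for such an $h$ is $(\varepsilon/\gamma)$-optimal from every state.*

PROOF. In (a), the conclusions of Theorem 1 include a solution of (1). In (b), if $f$ is a selector for $h$, then (3) and Proposition 1(c) give

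$$\hat l\le\gamma J^*(x)\le\gamma J(x,f)\le\hat l+\varepsilon.$$

It remains to construct $h$ in each case.

Let $\varepsilon\in(0,1)$ and put $p=\eta=\varepsilon/3$. Choose $\delta\in(0,\eta)$ so small that

$$1+\tfrac p2(e^\eta-1)\ge e^{2\delta},\qquad1-\tfrac p2(1-e^{-\eta})\le e^{-\delta}. \tag{15}$$

The function $g_{\hat l+\delta}$ is finite. In case (a) this holds because $g_{\hat l+\delta}\le g_{\hat l}<\infty$, and in case (b) by Lemma 3(c). Choose $\beta$ with $l_\beta\ge\hat l-\delta$, and set $u=\mathcal R_{\hat l+\delta}(h_\beta+\eta)$. By Lemma 3(a), (4), (7) and (8), there is a constant $C$ such that

$$\eta\le u\le g_{\hat l+\delta}+C,\qquad|u+\hat l-Tu|\le\delta.$$

By Lemma 1(b), for some $n$ the function $v=\min\{u,n\}$ satisfies $\nu\{Tv<Tu-\delta\}<p$. Let $f$ be a selector for $u$. Let $\kappa(dy|x)$ be the normalization of $e^{u(y)}q(dy|x,f(x))$, which has finite mass because $Tu$ is finite.

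Take $G$ from Lemma 4. Choose a compact set $D$, disjoint from $G\cup\{Tv<Tu-\delta\}$, with $\nu(D)>1-\varepsilon$. For $x\in D$, the inequalities (14) remain true with $D^c$ in place of $G$.

Put $u^\pm=u\pm\eta1_D$. For $x\in D$ and $a\in A(x)$, (14) and (15) give

$$\int e^{u^-}dq(\cdot|x,a)\ge e^{-\eta}\int\big[1+(e^\eta-1)1_{D^c}\big]e^v\,dq(\cdot|x,a)\ge e^{2\delta-\eta}\int e^v\,dq(\cdot|x,a)$$

and

$$\frac{\int e^{u^+}dq(\cdot|x,f(x))}{\int e^{u}\,dq(\cdot|x,f(x))}=e^\eta\big[1-(1-e^{-\eta})\kappa(D^c|x)\big]\le e^{\eta-\delta}.$$

On $D$ we have $Tv\ge u+\hat l-2\delta$ and $Tu\le u+\hat l+\delta$. Hence

$$Tu^-\ge u^-+\hat l,\qquad Tu^+\le u^++\hat l\qquad\text{on }D. \tag{16}$$

In case (a), take $h=\mathcal R_{\hat l}\,u^-$. It is nonnegative, and it is finite by (8). By (7) and (16), the slack $h+\hat l-Th$ vanishes on $D$ and lies in $[0,\delta+\eta]$ elsewhere. Conclusion (c) follows as before.

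In case (b), let $\Phi w$ equal $Tw-\hat l$ on $D$ and $u$ on $D^c$. The operator $\Phi$ is monotone, and (16) gives $\Phi u^-\ge u^-$ and $\Phi u^+\le u^+$. By Lemma 1, the iterates $\Phi^ku^-$ increase to a Borel fixed point $h$ with $0\le u^-\le h\le u^+$. Thus the equation holds on $D$. Since $|h-u|\le\eta$, we also have $|h+\hat l-Th|\le\delta+2\eta\le\varepsilon$ on $X$. □

## 5. A discussion

We first give ways to verify Condition (E).

**LEMMA 5.** *Condition* (E) *holds for every $\nu$ in each of the following cases:*

(a) *all action sets are finite;*

(b) *there is a measure $\varphi$, not concentrated on a finite set, such that every $f\in F$ induces a $\varphi$-irreducible chain;*

(c) *no measure $q(\cdot|x,a)$ is concentrated on a compact set;*

(d) *Condition* (N) *holds.*

PROOF. In (a), take $G=\varnothing$. In (b), the support of $\varphi$ is infinite, so there are more than $1/\delta$ disjoint open sets of positive $\varphi$-measure. One of them has $\nu$-measure less than $\delta$. In (c), take the complement of a compact set of $\nu$-measure greater than $1-\delta$. In (d), apply Lemma 4 with $v=0$, a small $p$, and $\kappa(\cdot|x)=q(\cdot|x,f(x))$ for any $f\in F$. □

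The following examples show that the restrictions in Theorem 1 are needed. Each has a discrete state space and satisfies (S), (W) and (B) for every $\gamma>0$.

EXAMPLE 1. *The exceptional set cannot always be made null.* This is a renewal chain of the kind used by Cavazos-Cadena [5]; see also [6, 7]. Let $X=\{0,1,2,\dots\}$, with a single action. Put $c(0)=0$ and, for $n\ge1$,

$$c(n)=1,\qquad q(n-1|n)=1,\qquad q(n|0)=p_n:=\frac1{n(n+1)}.$$

Let $C_\beta=\gamma/(1-\beta)-V_\beta(0)\ge0$. The discounted equation gives

$$V_\beta(n)-V_\beta(0)=(1-\beta^n)C_\beta\in[0,\gamma n].$$

So (B) holds.

Suppose that a real constant $l$ and a real function $h$ solve the optimality equation at every state. Then $h(n)=h(0)+n(\gamma-l)$, and therefore

$$e^l=\sum_{n\ge1}p_ne^{n(\gamma-l)}.$$

The sum is infinite for $l<\gamma$, and it is at most $1<e^l$ for $l\ge\gamma$. Thus there is no solution. In particular, $\nu(D)=1$ is impossible when $\nu$ charges every state.

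EXAMPLE 2. *Without* (E), *every solution of* (1) *may be strict at all states but one.* Let $X=\{0,1,2,\dots\}$ and

$$A(0)=\{0\},\qquad A(n)=\{0\}\cup\{1/j:j\ge n\}\ \ (n\ge1),\qquad c(x,a)=1-a.$$

Put $q(k|0,0)=2^{-k}$ for $k\ge1$. For $j\ge n\ge1$, put

$$q(n|n,0)=1,\qquad q(n|n,1/j)=1-\frac{2^{-j}}j,\qquad q(k|n,1/j)=\frac{2^{-k}}j\quad(k>j).$$

The action sets are compact, and $q$ is continuous in total variation.

We check (B). Clearly $V_\beta\le\gamma/(1-\beta)$. The operator $T$ preserves the property of being nondecreasing on $\{1,2,\dots\}$, so $V_\beta$ has this property. Also $V_\beta(0)\ge\gamma+\beta V_\beta(1)\ge V_\beta(1)$. Hence $h_\beta(1)=0$.

If the action $0$ attains the minimum in the discounted equation at state $1$, then $V_\beta(1)=\gamma/(1-\beta)$ and $h_\beta\equiv0$. Otherwise some action $1/j$ attains it. This action is available at each $k\in\{1,\dots,j\}$, and using it there gives

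$$V_\beta(k)\le V_\beta(1)+\beta\big(V_\beta(k)-V_\beta(1)\big).$$

So $h_\beta(k)=0$ for these $k$. Equation (4) at state $1$ now reads

$$e^{l_\beta}=e^{\gamma-\gamma/j}\Big[1+\frac1j\sum_{k\ge1}2^{-k}\big(e^{\beta h_\beta(k)}-1\big)\Big].$$

Since $l_\beta\le\gamma$ and $j(e^{\gamma/j}-1)\le e^\gamma-1$, we obtain

$$\sum_{k\ge1}2^{-k}e^{\beta h_\beta(k)}\le e^\gamma.$$

Together with $(1-\beta)h_\beta\le\gamma$ and (4) at state $0$, this gives $h_\beta(k)\le2\gamma+k\log2$ for all $k\ge0$. Thus (B) holds.

Now let a real constant $l$ and a real function $h$ satisfy (1) on $X$. We do not assume that $h$ is bounded below. The inequality at state $0$ gives $\sum_{k\ge1}2^{-k}e^{h(k)}<\infty$. At $n\ge1$ it gives

$$l\ge\gamma(1-1/n)+\log(1-2^{-n}),$$

and so $l\ge\gamma$. Fix $n\ge1$, and choose $j\ge n$ so large that $\sum_{k>j}2^{-k}e^{h(k)}\le\gamma e^{h(n)}$. The action $1/j$ shows that

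$$Th(n)-h(n)\le\gamma-\frac\gamma j+\log\Big(1+\frac\gamma j\Big)<\gamma\le l.$$

So (1) is strict at every $n\ge1$.

An inequality that is strict at every state appears in [6] for a communicating model. The present example has a different feature: strictness is forced for *all* solutions. By Theorem 1 and Lemma 5, this cannot happen under (B) in a denumerable model that is irreducible under every stationary policy.

EXAMPLE 3. *Condition* (5) *cannot be relaxed to allow any positive exponential rate.* Fix $r>0$. The states are $s_k$ and $(k,i)$, where $k\ge1$ and $0\le i\le k^2$. All moves are deterministic:

- From $s_k$ the controller goes either to $s_{k+1}$ or to $(k,k^2)$, at cost $1$.
- From $(k,i)$ with $i\ge1$ the process goes to $(k,i-1)$, at cost $0$.
- From $(k,0)$ it goes to $s_{k+1}$, at cost $b_k=\sum_{i=0}^{k^2}e^{ri}$.

For $\beta\ge e^{-r}$ and $i\le k^2$, we have $\beta^ib_k\ge1+\beta+\dots+\beta^i$. Hence $V_\beta\ge\gamma/(1-\beta)$, with equality at every $s_k$, and $h_\beta(k,i)\le\gamma b_k$. For smaller $\beta$ we have $h_\beta\le V_{e^{-r}}$. So (B) holds and $\hat l=\gamma$.

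Start at $s_1$, and let $\pi$ take the detours at $k_1<k_2<\cdots$, where $k_m\ge\sum_{i<m}b_{k_i}$. On arrival at $(k_m,0)$, at least $k_m^2$ steps have passed and the total cost is at most $2k_m$. Therefore

$$\liminf_{n\to\infty}\frac{J_n(s_1,\pi)}n=0<\hat l.$$

On the other hand, $b_k$ is paid only after more than $k^2$ steps, so $J_n(s_1,\pi)\le\gamma n^2e^{rn}$.

Finally, both parts of Theorem 2 cover models in which (B\*) fails. An uncontrolled chain can be made to satisfy (N) by adding a coordinate that is redrawn uniformly from $[0,1]$ at every step. This changes neither $V_\beta$ nor $J^*$. We apply this device to two chains.

For part (a), start from Example 1. There $J_n(0)\ge\gamma(n-1)-\log n$, so $\hat l=\gamma$ by Theorem 1. Moreover, $C_\beta\to\infty$. Otherwise, dominated convergence along a subsequence in

$$e^{l_\beta}=\sum_{n\ge1}p_ne^{\beta(1-\beta^n)C_\beta}$$

would give $\hat l=0$. Now add an isolated absorbing state with cost $1$. At this state $h_\beta=C_\beta$, so (B\*) fails, although $h=0$ solves (1) with $l=\hat l$.

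For part (b), take case (II) of Example 1 in [14]. There $\gamma J^*\equiv\hat l=0$, but (1) has no solution with $l=0$. The enlarged chain has none either, since integrating $e^h$ over the added coordinate would give one for the original chain.

We do not know whether Theorem 2(a) remains true for all models with finite action sets when the transition laws have atoms.

## APPENDIX

We use the Arsenin–Kunugui theorem in the following form [15, Theorem 18.18].

**LEMMA A.** *If a Borel set $B\subset X\times A$ has $\sigma$-compact $x$-sections, then its projection on $X$ is Borel, and $B$ contains the graph of a Borel map defined on that projection.*

PROOF OF LEMMA 1. (a) The function $e^v$ is an increasing limit of bounded nonnegative functions, which are Borel under (S\*) and continuous under (W\*). Hence $T_av(x)$ is Borel on $K$ and lower semicontinuous in $a$. Under (W\*) it is lower semicontinuous on $K$.

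Under either condition, the sublevel sets of $c(x,\cdot)$ are compact. Since $T_av(x)\ge\gamma c(x,a)+\inf v$, the Borel set

$$K_r=\{(x,a)\in K:T_av(x)\le r\}$$

has compact sections for every real $r$. So the infimum defining $Tv(x)$ is attained, and $\{Tv\le r\}$ is the projection of $K_r$. This projection is Borel by Lemma A.

Under (W\*) it is also closed. Indeed, if $(x_n,a_n)\in K_r$ and $x_n\to x$, then the costs $c(x_n,a_n)$ are bounded. Thus $\{a_n\}$ has a limit point $a\in A(x)$, and $(x,a)\in K_r$ by lower semicontinuity. This proves that $Tv\in\mathcal L$.

Lemma A, applied to $\{(x,a)\in K:T_av(x)=Tv(x)<\infty\}$, gives a selector on $\{Tv<\infty\}$. Elsewhere any element of $F$ may be used.

(b) Clearly $v\in\mathcal L$ and $r:=\lim_nTv_n(x)\le Tv(x)$. If $r<\infty$, the sets $\{a\in A(x):T_av_n(x)\le r\}$ are nonempty, compact and decreasing. By monotone convergence, a point $a$ in their intersection satisfies $T_av(x)\le r$. □
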